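\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Pro}{Proposition}
\newtheorem{Cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Qh}{\widehat Q}
\newcommand{\Qt}{\widetilde Q}
\newcommand{\kh}{\hat\kappa}
\newcommand{\G}{\mathcal G}

\begin{document}
\title{Data Acquisition and Transfer in One Currency:\\ A Dimension-Free Simulation Theorem for Adaptive Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how many clean samples a noisy, unreliable and adaptively controlled data stream can be worth. The question arises in federated learning (FL) over integrated sensing and communication (ISAC) networks, where sensing quality, dataset size and upload reliability compete for energy. Suppose that each fresh sample passes through a channel chosen from the past outputs, and that the strong data processing constants of these channels sum to at most $V$. We prove that the entire transcript can be generated online from $(1+o(1))V$ clean samples, with total variation error tending to zero as $V\to\infty$. The error is uniform over the data distribution, the alphabets, the channels, the adaptation rule and the number of steps. The leading constant is optimal. Consequently, every constant-error sample complexity lower bound for clean data transfers to adaptively corrupted data with its leading constant intact. For an ISAC network with dataset sizes $D_k$, sensing signal-to-noise ratios (SNRs) $\gamma_k$ and delivery probabilities $q_k$, the exact simulation cost is $\sum_kD_kq_k\psi(\gamma_k)$ to first order, for an explicit function $\psi$. This yields a minimum energy per clean sample that applies to all learning tasks.
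\end{abstract}

\section{Introduction}
In edge learning, the devices that train a model often have to sense the training data as well. A device with a fixed energy budget can collect more samples, collect cleaner samples, or protect its uploads better. To choose among these options, a designer needs one scale on which all three can be measured.

Jiang, Meng, Temiz and Masouros \cite{jiang} ask for such a scale for general learning tasks. From a convergence bound for federated averaging on smooth, strongly convex losses, they obtain the figure of merit $(\min_k\gamma_k)\sum_kD_kq_k$. Other works follow sensing noise through a given training algorithm \cite{klb}, or price noisy samples for a given estimation problem \cite{daras}. Each result is tied to an algorithm or a task. None says what the data could be worth to the best algorithm on an arbitrary task.

Information theory suggests a candidate: the strong data processing constant $\eta(W)$ of the channel $W$ through which a sample is seen \cite{ag,pw,op}. A link that delivers the clean sample with probability $\eta(W)$ is less noisy than $W$, in the sense of mutual information \cite{pw}. Contraction inequalities underlie many lower bounds for corrupted, private and communication-limited learning \cite{vrw,djw,aclst}. However, they compare divergences. They do not turn an algorithm for noisy data into an algorithm for fewer clean samples, so each lower bound has to be reproved in a form that they can handle.

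The standard reduction that does work for every task writes $W$ as a mixture of a data-independent channel and a remainder, and spends a clean sample only on the remainder \cite{jmnr,bbgn}. It can be far from $\eta(W)$. For local privacy with small parameter $\epsilon_0$ it spends order $\epsilon_0$ samples per user, while $\eta$ is of order $\epsilon_0^2$. For Gaussian sensing in high dimension it saves nothing.

Doing better means producing several nearly independent outputs per clean sample. Without added noise this is sample amplification, whose relative gain vanishes as the alphabet or dimension grows \cite{agsv,aghsv}. Le Cam's theory compares regular experiments through their Gaussian limits \cite{lecam,nussbaum}, and exact conversion rates have recently been found for fixed sequential experiments \cite{liliu} and for qubit states \cite{km}. For one fixed channel on a finite alphabet, the Gaussian limit already predicts $\eta(W)$ clean samples per output, and we claim no novelty for that case. In FL, however, the distribution may be far too rich to learn, and the channel changes with every broadcast model.

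In this paper, we show that the same rate holds with no restriction on either. The contributions are as follows.
\begin{itemize}
\item We construct one online simulator that reproduces every adaptive protocol with $\sum_j\eta(W_j)\le V$ from $(1+o(1))V$ clean samples. The error is uniform in all other parameters, and the constant is optimal.
\item We show that every channel splits into a light part, which can share samples, and a heavy part, which consumes them, at a combined cost of only $(1+\delta)\eta$. We then generate adaptively chosen light outputs by subtracting the information already released.
\item We deduce a task-independent trade-off between sensing quality, dataset size and upload reliability, together with a minimum energy per clean sample.
\end{itemize}

\section{System Model}
We first describe the ISAC network and then the general problem that contains it. Table~\ref{tab} lists the main symbols.

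\begin{table}[h]
\caption{Main Symbols}\label{tab}
\centering
\begin{tabular}{cl}
\toprule
Symbol & Meaning\\
\midrule
$Q$, $Q\phi$ & Unknown law of a clean sample; integral of $\phi$ under $Q$\\
$W_j$, $w_j(x,y)$ & Channel at step $j$ and its density\\
$\eta(W)$, $V$ & Strong data processing constant; bound on its sum\\
$m$ & Number of steps\\
$\gamma_j$, $p_j$, $q_j$ & Sensing SNR, upload power, delivery probability\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Sensing for Data Acquisition}
At step $j$, a device senses a fresh sample $X_j\sim Q$ from the unit ball of $\mathbb R^d$ and observes
\begin{equation}
O_j=\sqrt{\gamma_j}\,X_j+N_j,\qquad N_j\sim\mathcal N(0,I_d).
\end{equation}
As in \cite{jiang}, $\gamma_j$ is proportional to the sensing power times the number of accumulated snapshots. It is the total SNR of a unit-norm sample, not the SNR per coordinate.

\subsection{Local Processing and Uploading}
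The upload succeeds independently with probability $q_j$. Under Rayleigh fading, $q_j=q(p_j)=\exp(-\vartheta/p_j)$ for a link constant $\vartheta$. On success we grant the server all of $O_j$, since any local update can be computed from $O_j$ and the past. On failure the observation is lost. Schemes that store observations and reuse them across rounds, including that of \cite{jiang}, are covered by setting $q_j=1$.

\subsection{Energy Model}
Step $j$ costs $e(\gamma_j,p_j)=e_s\gamma_j+e_cp_j+e_0$ for sensing, uploading and computing. The pair $(\gamma_j,p_j)$ may depend on everything received so far, subject to $\sum_je(\gamma_j,p_j)\le E$.

\subsection{Problem Formulation}
A \emph{protocol} of length $m$ starts from a random seed $Y_0$. At step $j$ it chooses a channel $W_j$ as a function of $Y_0,\dots,Y_{j-1}$. A fresh sample $X_j\sim Q$ passes through $W_j$ and produces $Y_j$. The \emph{transcript} is $(Y_0,\dots,Y_m)$. A channel may combine sensing, local training, compression, privatization and a noisy uplink, and a sample may be a user's whole dataset.

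A \emph{simulator} holds $n$ independent clean samples from $Q$. It knows neither $Q$ nor the rule that chooses the channels. It is shown $W_j$ and must return $Y_j$ before seeing $W_{j+1}$. Its \emph{error} is the total variation distance between the simulated and true laws of the transcript. We allow the protocol to depend on $Q$, so it may be designed to expose the simulator. We seek the smallest $n$ for which the error is small for every $Q$.

\section{Sample Value Analysis of ISAC-FL}
\subsection{Assumptions}
For a channel $W$ with input $X$ and output $Y$, let
\begin{equation}\label{eta}
\eta(W)=\sup\frac{\Var\big(\E[u(X)\mid Y]\big)}{\Var u(X)},
\end{equation}
where the supremum runs over finitely supported input laws and functions $u$ of positive variance. This $\chi^2$ contraction coefficient equals the corresponding coefficient for relative entropy \cite{ag,pw}.

\textbf{Assumption 1.} All alphabets are standard Borel. Each $W_j$ has a finite density $w_j(x,y)$ with respect to a $\sigma$-finite measure $dy$, jointly measurable in $x$, $y$ and the past.

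\textbf{Assumption 2.} With each $W_j$ the protocol announces a number $\eta_j\in[\eta(W_j),1]$, and $\sum_{j\le m}\eta_j\le V$ on every path.

Nothing is assumed about $Q$.

\subsection{Contraction by Sensing and Uploading}
\begin{Pro}\label{gauss}
Let $\psi(\gamma)=\E\tanh^2(\gamma+\sqrt\gamma\,G)$, where $G\sim\mathcal N(0,1)$. In every dimension, sensing at SNR $\gamma$ followed by delivery with probability $q$ has $\eta=q\psi(\gamma)$. The supremum in \eqref{eta} is attained by the uniform law on two antipodal unit vectors.
\end{Pro}
\begin{proof}See Appendix B.\end{proof}

\subsection{Simulation Theorem}
\begin{theorem}\label{main}
For all $\delta,\varepsilon>0$ there is $V_0$, depending only on $\delta$ and $\varepsilon$, with the following property. For every $V\ge V_0$ and every $m$, there is a simulator that uses at most $(1+\delta)V$ clean samples and has error at most $\varepsilon$, for every $Q$ and every protocol of length $m$ satisfying Assumptions 1 and 2.
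\end{theorem}
\begin{proof}The simulator is built in Section IV and analyzed in Appendices C--E.\end{proof}

The number $m$ of outputs may be arbitrarily larger than $V$. The next result shows that the constant cannot be lowered, even offline. Let $\Phi$ be the standard normal distribution function.

\begin{theorem}\label{conv}
Fix $\delta\in(0,1)$, a finitely supported $Q$, and $u$ with $Qu=0$ and $Qu^2=1$. For channels chosen in advance, put $V=\sum_j\Var(\E[u(X_j)\mid Y_j])$. Under one of the two laws $(1\pm u/\sqrt V)Q$, any randomized map of at most $(1-\delta)V$ clean samples has error at least
\[
\Phi(1)-\Phi(\sqrt{1-\delta})-o(1)\qquad(V\to\infty).
\]
\end{theorem}
\begin{proof}See Appendix F.\end{proof}

For $m$ uses of any channel $W$ with $\eta(W)>0$, the ratio $V/m$ in Theorem~\ref{conv} can be made arbitrarily close to $\eta(W)$. For a fixed ISAC schedule, Proposition~\ref{gauss} gives $V=\sum_jq_j\psi(\gamma_j)$ exactly. In both cases the two theorems match.

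\subsection{Consequences for Learning and Resource Allocation}
A \emph{task} is a class of laws $Q$ together with a loss in $[0,1]$ that depends on $Q$ and on the learner's output. A \emph{scheme} is a protocol that does not depend on $Q$, followed by any decision rule. Running a scheme against the simulator gives the following.

\begin{Cor}\label{task}
Let a scheme satisfy Assumptions 1 and 2 with $V\ge V_0(\delta,\varepsilon)$. There is a learner using at most $(1+\delta)V$ clean samples whose expected loss is within $\varepsilon$ of the scheme's, for every task and every $Q$.
\end{Cor}

For the ISAC model, define the minimum energy per clean sample as
\begin{equation}\label{estar}
e^*=\inf_{\gamma,p}\frac{e_s\gamma+e_cp+e_0}{q(p)\,\psi(\gamma)},
\end{equation}
where the infimum is over the allowed settings.

\begin{Cor}\label{energy}
Let $n\ge(1+\delta)V_0(\delta,\varepsilon)$ and $e^*>0$. Suppose that no learner with $n$ clean samples has worst-case expected loss at most $r+\varepsilon$ on a task. Then every adaptive ISAC scheme with worst-case expected loss at most $r$ needs energy $E>ne^*/(1+\delta)$.
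\end{Cor}
\begin{proof}
Otherwise $\sum_jq_j\psi(\gamma_j)\le E/e^*\le n/(1+\delta)$, and Corollary~\ref{task} gives such a learner.
\end{proof}

The testing problem of Appendix F shows that no larger constant than $e^*$ is valid for all tasks. At an interior minimizer of \eqref{estar}, logarithmic differentiation shows that uploading takes a fraction $\ln(1/q)$ of the energy and sensing takes a fraction $\gamma\psi'(\gamma)/\psi(\gamma)$.

\section{Proposed Simulator}
Reusing a sample can be detected in two ways. An output may nearly identify the sample, so that a repetition is visible. Also, many weak outputs may together reveal that they share one sampling error. We treat these two effects separately. Pilot estimation and Poisson sampling are standard in asymptotic equivalence \cite{lecam,nussbaum}. The triangular factorization in Appendix D is a form of the innovations method \cite{kailath}.

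\subsection{Splitting a Channel}
Let $\Qt$ be the empirical law of $b$ clean samples, called \emph{anchors}. For a channel with density $w$ and an input law $P$, put
\[
F_P(c,y)=P\big[\min\{w(\cdot,y)/c,1\}\big]\quad(c>0),\qquad F_P(0,y)=P\{w(\cdot,y)>0\}.
\]
This function of $c$ is continuous, nonincreasing, and tends to zero. For a small $\beta>0$, define
\begin{equation}\label{split}
\begin{gathered}
c(y)=\min\{c\ge0:F_{\Qt}(c,y)\le\beta/2\},\\
A(x,y)=\min\{w(x,y),c(y)\},\qquad s(x)=\int(w-A)(x,y)\,dy .
\end{gathered}
\end{equation}
We call $A$ the \emph{light part} and $w-A$ the \emph{heavy part}. For the analysis, put $\mu(y)=QA(\cdot,y)$ and $\ell=A/\mu-1$, with $\ell=0$ where $\mu=0$.

\begin{lemma}\label{lem}
For each $\delta\in(0,1)$ there are $\beta,b_0,C$, depending only on $\delta$, such that the following hold for $b\ge b_0$, every $Q$, and every fixed channel with $\eta(W)\le\eta$. Expectations are over the anchors.

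(a) $s(x)\le(1+\delta)\eta$ for all $x$.

(b) There is an anchor-dependent function $\rho\ge0$ with $\E\,Q\rho\le C\eta/b^2$ such that, for all $u\in L^2(Q)$ with $Qu=0$,
\begin{equation}\label{budget}
\int\big(Q[u\,\ell(\cdot,y)]\big)^2\mu(y)\,dy\le Q\big[\big((1+\delta)\eta-s+\rho\big)u^2\big].
\end{equation}

(c) Almost surely, $c=0$ almost everywhere on $\{\mu=0\}$. For each $x$, the integrals $\chi_p(x)=\int|\ell(x,y)|^p\mu(y)\,dy$ satisfy $\E\chi_2(x)^2\le C\eta^2$ and $\E\chi_4(x)\le C\eta$.
\end{lemma}
\begin{proof}See Appendix C.\end{proof}

The left side of \eqref{budget} is the Fisher information of the light part in the direction $u$. Thus the samples left over by the heavy part carry enough information to pay for the light part, in all directions at once.

\subsection{Generating the Light Outputs}
Consider an \emph{environment} that runs for $T$ steps. At step $j$, using its own randomness and $y_1,\dots,y_{j-1}$, it presents a channel density $A_j$, a number $\theta_j\le1$, and a function $0\le\lambda_j\le\theta_j$. The ideal answer $y_j$ has density $\mu_j(y)=QA_j(\cdot,y)$.

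A \emph{generator} answers without knowing $Q$. It has a \emph{pilot} of $b$ samples, with empirical law $\Qh$, and a Poisson process $\Pi_0$ of intensity $\lambda_0Q$, where $\lambda_0=b$. After step $j$ it receives a fresh Poisson process $\Pi_j$ of intensity $\lambda_jQ$. The environment sees neither the pilot nor these \emph{pools}. Put
\[
\Pi_{<j}=\sum_{i=0}^{j-1}\Pi_i,\qquad \Lambda_j=\sum_{i=0}^{j-1}\lambda_i,\qquad \kh_i=\frac{A_i(\cdot,y_i)}{\Qh A_i(\cdot,y_i)}-1\quad(i\ge1).
\]
The generator aborts at step $j$ if an earlier denominator is zero, or if the following fails:
\begin{equation}\label{pos}
\Qh(\Lambda_ju^2)-\sum_{i<j}\big(\Qh(\kh_iu)\big)^2\ge\frac b2\,\Qh u^2\qquad\text{whenever }\Qh u=0 .
\end{equation}
Otherwise, for each function $\phi$ there is a unique function $f=R_j\phi$ with $\Qh f=0$ and
\begin{equation}\label{res}
\Lambda_jf=\phi-\Qh\phi+\sum_{i<j}\Qh(\kh_if)\,\kh_i+\Qh(\Lambda_jf).
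\end{equation}
Indeed, on the pilot points this is the linear system of the positive form \eqref{pos}, and \eqref{res} then defines $f$ everywhere else. The map $R_j$ is linear, annihilates constants, and has norm at most $2/b$ on $L^2(\Qh)$. Define
\begin{equation}\label{Z}
Z_j\phi=\Qh\phi+(\Pi_{<j}-\Lambda_j\Qh)(R_j\phi)-\sum_{i<j}\Qh(\kh_iR_j\phi).
\end{equation}
Then $Z_j$ is a finitely supported signed measure of total mass one. The generator draws $y_j$ from the normalized positive part of $y\mapsto Z_jA_j(\cdot,y)$.

Informally, \eqref{Z} is a Newton step for a log-likelihood in which the pools have weight $+1$ and the generator's own past outputs have weight $-1$.

\begin{Pro}\label{gen}
Fix $M$ and suppose that $\sum_j\theta_j\le Mb$. Put $\ell_j=A_j/\mu_j-1$. Suppose that, when the environment receives ideal answers, every $A_j(x,\cdot)$ vanishes almost everywhere on $\{\mu_j=0\}$ and
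\begin{equation}\label{H1}
\E\,Q\Big[\Big(\sum_j\int\ell_j^2\mu_j\,dy\Big)^2\Big]\le Mb^2,\qquad \E\,Q\Big[\sum_j\int\ell_j^4\mu_j\,dy\Big]\le Mb .
\end{equation}
Suppose also that there are functions $\rho_j\ge0$, determined by the environment, with $\E\sum_jQ\rho_j\le M/b$ and
\begin{equation}\label{H2}
\int\big(Q[u\,\ell_j(\cdot,y)]\big)^2\mu_j(y)\,dy\le Q\big[(\lambda_j+\rho_j)u^2\big]\qquad(u\in L^2(Q),\ Qu=0).
\end{equation}
Then replacing the ideal answers by the generator's changes the joint law of the environment's randomness and the answers by at most $\varepsilon_M(b)$ in total variation. Here $\varepsilon_M(b)$ depends only on $M$ and $b$, and tends to zero as $b\to\infty$.
\end{Pro}
\begin{proof}See Appendix D.\end{proof}

\subsection{Complete Procedure}
To keep the two parts independent, we divide each step into short trials. For small $\tau$, let $A^\tau$ be the channel that outputs $y$ with density $\tau A(x,y)$, and outputs a blank $\bot$ with the remaining probability $1-\tau+\tau s(x)$.

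\begin{algorithm}[h]
\caption{Online Simulation from Clean Samples}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $\delta\in(0,1)$, $V$, $m$, and clean samples.
\STATE Set $b=\lceil\delta V\rceil$ and $\tau=1/(mV)$. Draw the anchors, the pilot and $\Pi_0$.
\FOR{$j=1$ to $m$}
\STATE Receive $(W_j,\eta_j)$. Compute $A$ and $s$ by \eqref{split}. Set $\theta=(1+2\delta)\eta_j$.
\REPEAT
\STATE Let $Y$ be the generator's answer to the channel $A^\tau$.
\STATE Draw $\mathrm{Poisson}(\tau\theta)$ fresh samples. Mark each sample $x$ with probability $s(x)/\theta$.
\STATE Give the unmarked samples to the generator as a pool, with $\lambda=\tau(\theta-s)$.
\STATE If any sample is marked, pick a marked $x$ uniformly and redraw $Y$ from $(w_j-A)(x,\cdot)/s(x)$. The generator keeps its own answer in its history.
\UNTIL{$Y\ne\bot$}
\STATE \textbf{Output} $Y_j=Y$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

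Algorithm~\ref{alg} gives up, and answers arbitrarily, if the generator aborts or if one of three limits would be exceeded. The limits are $\lceil m/\tau^2\rceil$ trials, a total of $(1+3\delta)V$ for the means $\tau\theta$, and $(1+7\delta)V$ samples.

\section{Examples and Comparisons}
\begin{enumerate}
\item \textit{ISAC networks.} If device $k$ senses $D_k$ samples at SNR $\gamma_k$ and delivers each with probability $q_k$, the simulation cost is
\[
(1+o(1))\sum_kD_kq_k\psi(\gamma_k).
\]
Since $\psi(\gamma)\sim\gamma$ as $\gamma\to0$, this recovers the figure of merit of \cite{jiang} at equal, low SNRs. Elsewhere it differs: the devices contribute additively, and the benefit of SNR saturates. The mixture reduction would instead spend $q(1-\E e^{-\sqrt\gamma\|N_1\|-\gamma/2})$ samples per step, which tends to $q$ as $d\to\infty$.

\item \textit{Local privacy.} An $\epsilon_0$-locally private channel has $\eta\le\tanh^2(\epsilon_0/2)$ \cite{az}. Hence any sequentially interactive private protocol with $m$ users can be simulated from $(1+o(1))m\tanh^2(\epsilon_0/2)$ raw samples, whenever this number tends to infinity. The effective sample size of order $m\epsilon_0^2$ found in \cite{djw} thus becomes a black-box reduction, on every domain.

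\item \textit{Non-IID devices.} Suppose that $K$ devices have laws $Q_k$ and budgets $V_k\ge V_0$. Replace them by simulators one at a time, regarding the other devices as part of the protocol. Then $(1+\delta)V_k$ samples from each $Q_k$ give error at most $K\varepsilon$. Labeled data can be treated in the same way, with one law per class, when the protocol selects the class to be sensed.
\end{enumerate}

\section{Conclusion}
We have shown that the sum of the strong data processing constants bounds the worth of a data stream for all tasks at once, under arbitrary adaptation and in any dimension. In ISAC networks it puts sensing quality, dataset size and upload reliability on one scale. Some tasks attain this bound, although for others noisy data are worth much less. Our proof gives no explicit value for $V_0(\delta,\varepsilon)$, and finding the optimal speed of convergence remains open.

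\section*{Appendix A: Notation and Standard Facts}
We write $a\wedge a'=\min\{a,a'\}$, $Q(\phi;B)=Q(\phi1_B)$ and $\|\phi\|_{\Qh}^2=\Qh\phi^2$. Vector norms without a subscript are Euclidean, and $\|\cdot\|_F$ is the Frobenius norm.

Let $f=w(x,\cdot)$, $f'=w(x',\cdot)$ and $\bar\alpha=1-\alpha$. For the input law $(\alpha,\bar\alpha)$ on $\{x,x'\}$, the ratio in \eqref{eta} is
\begin{equation}\label{pair}
\int\frac{\alpha\bar\alpha(f-f')^2}{\alpha f+\bar\alpha f'}\,dy=\int\Big(\bar\alpha f+\alpha f'-\frac{ff'}{\alpha f+\bar\alpha f'}\Big)dy\le\eta(W).
\end{equation}
The two integrands are equal pointwise. Taking $\alpha=1/2$ gives
\begin{equation}\label{hel}
\int(\sqrt f-\sqrt{f'})^2dy\le2\eta(W).
\end{equation}
We also use the Burkholder--Rosenthal inequality \cite[Ch.~2]{hh}: for real martingale differences $\zeta_j$ and an absolute constant $C$,
\begin{equation}\label{BR}
\E\max_p\Big|\sum_{j\le p}\zeta_j\Big|^4\le C\,\E\Big(\sum_j\E[\zeta_j^2\mid\text{past}]\Big)^2+C\sum_j\E\zeta_j^4 .
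\end{equation}

\section*{Appendix B: Proof of Proposition~\ref{gauss}}
By \cite[Thm.~2]{op}, the supremum in \eqref{eta} may be restricted to laws on two points. The second expression in \eqref{pair} is concave in $\alpha$. For two Gaussians with equal covariance it is also symmetric about $1/2$, so $\alpha=1/2$ is optimal. For inputs at distance $2t\le2$ its value is then $\psi(\gamma t^2)$, which is nondecreasing in $t$ by data processing. Independent erasure multiplies the numerator of \eqref{eta} by $q$. \hfill$\square$

\section*{Appendix C: Proof of Lemma~\ref{lem}}
Take $\beta=N^{-4}$, where the integer $N\ge3$ is large in terms of $\delta$. Put
\[
\Delta(x,y)=Q\big[(\sqrt{w(x,y)}-\sqrt{w(\cdot,y)})^2\big],
\]
so that $\int\Delta(x,y)\,dy\le2\eta$ by \eqref{hel}.

\textit{Part (a).} If $f=w(x,y)>c(y)$, monotonicity of $F_{\Qt}$ gives
\begin{equation}\label{rare}
\Qt[f\wedge w(\cdot,y)]\le\beta f/2 .
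\end{equation}
For $\alpha=\sqrt\beta$, the integrand of \eqref{pair} is nonnegative and is at least $\bar\alpha f-(f\wedge f')/\alpha$. Integrate over $\{f>c\}$ and average over $x'\sim\Qt$. This yields
\begin{equation}\label{sstar}
s(x)\le\int w(x,y)1\{w(x,y)>c(y)\}\,dy\le\frac{\eta}{1-2\sqrt\beta}\le2\eta ,
\end{equation}
and (a) follows for large $N$.

\textit{Part (c).} Fix $y$. If $c(y)>0$, some anchor has positive density at $y$, so almost surely $\mu(y)>0$. Fubini's theorem gives the first claim.

Put $r=c/\mu\ge1$ when $c>0$, and $r=0$ otherwise. We have $|\ell|\le r$. Also $(A(x,y)-A(x',y))^2\le4c(y)(\sqrt{w(x,y)}-\sqrt{w(x',y)})^2$. By Jensen's inequality,
\begin{equation}\label{lp}
|\ell|^p\mu\le4r^{p-1}\Delta\qquad(p=2,4).
\end{equation}
For $t>0$ let $c_t=\min\{c:F_Q(c,y)\le1/t\}$. If $r>t$, then $c(y)\ge c_t$ and $c(y)>0$, so
\[
F_{\Qt}(c_t,y)\ge F_{\Qt}(c(y),y)=\beta/2 .
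\]
The left side is an average of $b$ independent $[0,1]$ variables with mean at most $1/t$. The Chernoff bound gives $\Pr(r>t)\le(2e/(\beta t))^{\beta b/2}$. Hence $\E r^3=O(\beta^{-3})$ for $b\ge8/\beta$, uniformly in $y$. Now \eqref{lp} and Minkowski's inequality give (c).

\textit{Part (b): exceptional outputs.} Call $y$ \emph{regular} if $F_Q(c(y),y)\le\beta$, and let $\mathcal B$ be the set of all other outputs. If $y\in\mathcal B$, then $c(y)<c_{1/\beta}$. In that case $F_Q(c_{1/\beta},y)=\beta$ while $F_{\Qt}(c_{1/\beta},y)\le\beta/2$. By Hoeffding's inequality, this has probability at most $\pi_b=e^{-(b-1)\beta^2/8}$, even conditionally on one anchor. Define
\[
\rho(x)=\int_{\mathcal B}(w-A)(x,y)\,dy+\int_{\mathcal B}Q[\ell(\cdot,y)^2]\,\mu(y)\,dy .
\]
When $f=w(x,y)>c(y)$, \eqref{rare} gives
\[
\Qt\big[(\sqrt f-\sqrt{w(\cdot,y)})^2\big]\ge\big(1-\sqrt{\beta/2}\big)^2f\ge f/2 .
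\]
So the first term of $\rho$ has expectation at most $4\eta\pi_b$. On $\mathcal B$ we have $r\le1/\beta$, so by \eqref{lp} the second term has expectation at most $8\eta\pi_b/\beta$. Thus $\E Q\rho\le C\eta/b^2$.

By the Cauchy--Schwarz inequality on $\mathcal B$, it remains to prove, for $Qu=0$ and $Qu^2=1$, that
\begin{equation}\label{goal}
\int_{\mathcal B^c}\Big(\frac{(Q[uA])^2}{\mu}+Q[u^2(w-A)]\Big)dy\le(1+\delta)\eta .
\end{equation}

\textit{Part (b): regular outputs.} Fix the anchors and a regular $y$. Write $f=w(\cdot,y)$ and $c=c(y)$. With the convention $0/0=0$, put
\[
\mu_0=Q(f;f\le c),\qquad g=\frac{Q(uf;f\le c)}{\mu_0},\qquad I_0=g^2\mu_0,\qquad I_1=Q(u^2f;f>c).
\]
By Cauchy--Schwarz, $(Q[uA])^2/\mu\le I_0+c\,Q(u^2;f>c)$. So the integrand of \eqref{goal} is at most $I_0+I_1$. Regularity gives
\begin{equation}\label{reg}
Q(f>c)\le\beta,\qquad \mu_0\le\beta c,\qquad |g|\mu_0\le Q(f^2;f\le c)^{1/2}\le\sqrt\beta\,c .
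\end{equation}

Draw $X_1,\dots,X_N$ independently from $Q$. Write $f_i=f(X_i)$ and $u_i=u(X_i)$, let $\bar u$ be the mean of the $u_i$, and put $v=u_1-\bar u$. Call $i$ \emph{large} if $f_i>c$. Set $t(y)=g$ if no index is large, $t(y)=u_i$ if $i$ is the only large index, and $t(y)=0$ otherwise. On $\mathcal B$ set $t=0$. Applying \eqref{eta} to the empirical law of the $X_i$ gives
\[
\frac1N\sum_i\int f_i\big(2(u_i-\bar u)t-t^2\big)dy\le\int\frac{\big(\sum_if_i(u_i-\bar u)\big)^2}{N\sum_if_i}\,dy\le\frac\eta N\sum_i(u_i-\bar u)^2 .
\]
By symmetry,
\begin{equation}\label{test}
\int\E\big[f_1(2vt-t^2)\big]dy\le\eta .
\end{equation}

We bound this integrand from below at a regular $y$. Put $\varrho=Q(f\le c)^{N-1}\ge1-N\beta$ and $H=Q(|u|f;f>c)$. Since $Qu=0$,
\[
|Q(u;f\le c)|\le Q(|u|;f>c)\le\sqrt\beta .
\]
Expand $v=(1-1/N)u_1-N^{-1}\sum_{i\ge2}u_i$ and use \eqref{reg}. Three kinds of events contribute.
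\begin{itemize}
\item If no index is large, the contribution is at least
\[
\varrho(1-2/N)I_0-2|g|\mu_0\,Q(|u|;f>c)\ge\varrho(1-2/N)I_0-2\sqrt\beta H .
\]
\item If only index $1$ is large, the contribution is at least $\varrho(1-2/N)I_1-2\sqrt\beta H$.
\item If only one index $i\ge2$ is large, condition on $X_i$ and apply Cauchy--Schwarz to $f_11\{f_1\le c\}$ and $v$. The contribution is at least
\[
-\sqrt\beta\;\E\Big[f_i1\{f_i>c\}\big(2|u_i|\,\E[v^2\mid X_i]^{1/2}+u_i^2\big)\Big].
\]
\end{itemize}
Integrate over $y$, using \eqref{sstar}, $Q|u|\le1$ and $\E v^2\le1$. Then \eqref{test} gives
\[
(1-N\beta)(1-2/N)\int_{\mathcal B^c}(I_0+I_1)\,dy\le\eta+2(3N+4)\sqrt\beta\,\eta .
\]
Since $\beta=N^{-4}$, this proves \eqref{goal} for large $N$. \hfill$\square$

\section*{Appendix D: Proof of Proposition~\ref{gen}}
It suffices to treat an arbitrary sequence of instances with $M$ fixed and $b\to\infty$. Note that $b\le\Lambda_j\le(M+1)b$.

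All probabilities below, including $O_P$ and $o_P$, refer to the \emph{reference law}. Under it the environment receives ideal answers, while the pilot and pools are drawn as usual but do not affect the answers. Let $\G$ be generated by the environment's randomness, the answers and the pilot. Under the reference law, the pilot is independent of the environment and the answers. Given $\G$, the pools are independent Poisson processes of intensities $\lambda_jQ$.

Let $p_j$ be the density that the generator would use, and put $\Gamma=\prod_jp_j(y_j)/\mu_j(y_j)$. After an abort, set $\Gamma=0$ and $R_j=0$. Under the generator, an event $B\in\G$ has probability at least $\E[\Gamma1_B]$. The required distance is therefore at most $\E(1-\E[\Gamma\mid\G])_+$, and it suffices to prove
\begin{equation}\label{suff}
\E[\Gamma\mid\G]\ge1-o_P(1).
\end{equation}

\textit{Step 1: moment bounds.} Put $\kappa_j=\ell_j(\cdot,y_j)$. Then $Q\kappa_j=0$, and for each $x$ the $\kappa_j(x)$ are martingale differences. Fix real numbers $t,t'$, and let $\omega\sim\mathcal N(0,I_T)$ be independent of everything else. Put $z_j^0=t+t'\omega_j$ and define the vector-valued functions
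\[
\kappa=(\sqrt b,\kappa_1,\dots,\kappa_T),\qquad K_p=\Big(\sum_{j\le p}z_j^0\kappa_j,\ \kappa\Big).
\]
The sum $\sum_j\kappa_j(x)^2$ differs from its compensator by a martingale with variance at most $\sum_j\E\kappa_j(x)^4$. Hence \eqref{H1} and \eqref{BR} give
\begin{equation}\label{mom}
\E\,Q\max_p\|K_p\|^4=O(b^2),\qquad \E\sum_jQ\kappa_j^4=O(b).
\end{equation}
By independence of the pilot, \eqref{H1} and \eqref{mom} also hold with the outer $Q$ replaced by $\Qh$. For the same reason, $\E\sum_j(\Qh\kappa_j)^2=O(1)$ and $\E\sum_j(\Qh\kappa_j)^4=O(1/b)$.

In particular, with probability tending to one, no denominator in the $\kh_j$ vanishes. Put $d_j=Q\kh_j$. Then $1+d_j=1/(1+\Qh\kappa_j)$, so
\begin{equation}\label{d}
\kh_j=(1+d_j)\kappa_j+d_j,\qquad \|d\|=O_P(1),\qquad \|d\|_4=o_P(1).
\end{equation}

\textit{Step 2: the generator does not abort.} As an operator on $L^2(Q)$, $\kappa_i\otimes\kappa_i$ has Hilbert--Schmidt norm $Q\kappa_i^2$. Its conditional mean is the form on the left of \eqref{H2}. By Doob's inequality and \eqref{mom}, all partial sums of these operators are within $O_P(\sqrt b)$ of their compensators.

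Put $\rho=\sum_i\rho_i$ and $B_j=\Lambda_j-7b/8+\rho\ge b/8$. With probability tending to one, for all $j$,
\begin{equation}\label{Qpos}
\sum_{i<j}\big(Q(\kappa_iu)\big)^2\le Q(B_ju^2)\qquad(Qu=0).
\end{equation}

We transfer this to $\Qh$. Fix an index $j$ that does not depend on the pilot. For $\alpha\in\mathbb R^{j-1}$, let $\phi=\alpha_0\sqrt b+\sum_{i<j}\alpha_i\kappa_i$, with $\alpha_0$ chosen so that $Q(\phi/B_j)=0$. Since $Q(1/B_j)\ge1/QB_j$ and $QB_j=O_P(b)$, we have $|\alpha_0|\le O_P(1)\|\alpha\|$. Taking $u=\phi/B_j$ in \eqref{Qpos} gives
\[
Q(\phi^2/B_j)=\sum_{i<j}\alpha_iQ(\kappa_iu)\le\|\alpha\|\,Q(\phi^2/B_j)^{1/2},
\]
so $Q(\phi^2/B_j)\le\|\alpha\|^2$. By \eqref{mom} and independence,
\[
\|(\Qh-Q)(\kappa\kappa^\top/B_j)\|_F=O_P(b^{-1/2}).
\]
Therefore $\Qh(\phi^2/B_j)\le(1+o_P(1))\|\alpha\|^2$, uniformly in $\alpha$.

Now let $\Qh u=0$ and choose $\alpha_i=\Qh(\kappa_iu)$. Then $\|\alpha\|^2=\Qh(\phi u)$. Cauchy--Schwarz and \eqref{d} give, uniformly in $u$,
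\begin{equation}\label{hatpos}
\sum_{i<j}\big(\Qh(\kh_iu)\big)^2\le(1+o_P(1))\,\Qh(B_ju^2).
\end{equation}

Since $\theta_i\le1$ and $\sum_i\theta_i\le Mb$, we can choose $O(1)$ indices from the $\theta_i$ alone so that each $j$ has a chosen $j'\ge j$ with $\Lambda_{j'}\le\Lambda_j+b/8$. At every pilot point, $\rho\le b\,\Qh\rho=O_P(1)$. Applying \eqref{hatpos} at the chosen indices bounds its left side, for all $j$, by $(1+o_P(1))\Qh((\Lambda_j-5b/8)u^2)$. Thus \eqref{pos} holds for all $j$ with probability tending to one. We work on this event from now on.

\textit{Step 3: size of the estimation errors.} Let $f=R_j\phi$. Apply $Q-\Qh$ to \eqref{res} and substitute into \eqref{Z}:
\begin{equation}\label{err}
Z_j\phi-Q\phi=(\Pi_{<j}-\Lambda_jQ)f-\sum_{i<j}(1-d_i)\,\Qh(\kh_if).
\end{equation}
From \eqref{res}, \eqref{mom}, \eqref{d} and $\|f\|_{\Qh}\le2\|\phi\|_{\Qh}/b$, we obtain
\[
b|f(x)|\le|\phi(x)|+O_P(b^{-1/2})\,\|\kappa(x)\|\,\|\phi\|_{\Qh}.
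\]
Hence $Q|f|^p\le O_P(b^{-p})(Q+\Qh)|\phi|^p$ for $p=2,4$.

The Poisson term in \eqref{err} has conditional second moment $Q(\Lambda_jf^2)$ and conditional fourth moment $3(Q(\Lambda_jf^2))^2+Q(\Lambda_jf^4)$. For the other term, $\sum_{i<j}(1-d_i)\kh_i$ equals a constant plus $\sum_{i<j}(1-d_i^2)\kappa_i$. The constant contributes nothing because $\Qh f=0$. The remainder has $L^2(\Qh)$ norm $O_P(\sqrt b)$ uniformly in $j$, by \eqref{mom} with $(t,t')=(1,0)$. Thus
\begin{equation}\label{Zmom}
\E\big[|Z_j\phi-Q\phi|^p\mid\G\big]\le O_P(b^{-p/2})\,(Q+\Qh)|\phi|^p\qquad(p=2,4),
\end{equation}
with one $O_P$ factor for all $j$ and all $\G$-measurable $\phi$.

The negative part of $y\mapsto Z_jA_j(\cdot,y)$ has mass at most $\int|Z_j\ell_j(\cdot,y)|^4\mu_j(y)\,dy$. By \eqref{Zmom} and \eqref{H1}, these masses sum to $o_P(1)$. Put $g_j=Z_j\kh_j=d_j+(1+d_j)Z_j\kappa_j$. By \eqref{Zmom} and \eqref{mom},
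\begin{equation}\label{g}
\E[\|g\|^2\mid\G]=O_P(1),\qquad \|g\|_4=o_P(1),\qquad \Gamma=(1+o_P(1))\prod_j\frac{1+g_j}{1+d_j}.
\end{equation}

\textit{Step 4: an exact Gaussian identity.} Put
\[
f_j=R_j\kh_j,\qquad h_j=(\Pi_{<j}-\Lambda_jQ)f_j,\qquad v_j=\Qh(\kh_jf_j),\qquad \xi=\mathbf 1-d .
\]
Let $D=\operatorname{diag}(1-v_j)$. Since $|v_j|\le2\Qh\kh_j^2/b$, we have $\|v\|=o_P(1)$. Let $L$ be lower triangular with unit diagonal and $L_{ji}=\Qh(\kh_if_j)$ for $i<j$. Then \eqref{err} reads
\begin{equation}\label{lin}
\mathbf 1-g=L\xi-h .
\end{equation}

Given $\G$, the vector $h$ is centered with covariance $C_{jl}=Q(\Lambda_{j\wedge l}f_jf_l)$. Let $\widehat C$ be the positive semidefinite matrix obtained by replacing $Q$ with $\Qh$. Multiply \eqref{res} for $f_j$ by $f_l$, where $l\ge j$, and apply $\Qh$. This gives $\widehat C_{jl}=\Qh(\kh_jf_l)+\sum_{i<j}L_{ji}L_{li}$, that is,
\begin{equation}\label{chol}
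\widehat C+D=LL^\top .
\end{equation}

Let $\varphi_\Sigma$ denote the density of $\mathcal N(0,\Sigma)$, and define $\Gamma^*(h)=\varphi_D(L\xi-h)/\varphi_I(\xi)$. Let $\hat h\sim\mathcal N(0,\widehat C)$ given $\G$. By \eqref{chol} and $\det L=1$,
\begin{equation}\label{one}
\E[\Gamma^*(\hat h)\mid\G]=\varphi_{LL^\top}(L\xi)/\varphi_I(\xi)=1 .
\end{equation}

Since $\log(1+x)=\frac12-\frac12(1-x)^2+O(|x|^3)$ near zero, \eqref{g} and \eqref{lin} give
\begin{equation}\label{close}
\log\frac{\Gamma}{\Gamma^*(h)}=o_P(1)+O\Big(\sum_j\big(|g_j|^3+|d_j|^3+|v_jg_j|+v_j^2\big)\Big)=o_P(1).
\end{equation}
Finally, write $\Gamma^*(h)=\Gamma^*(0)\Psi(h)$, where
\[
\Psi(h)=\exp\big(a^\top h-\tfrac12h^\top D^{-1}h\big),\qquad a=D^{-1}L\xi .
\]
By \eqref{lin}, $L\xi=\mathbf 1-\E[g\mid\G]$. Hence $\|a-\mathbf 1\|=O_P(1)$.

\textit{Step 5: replacing $h$ by $\hat h$.} Put $z=ta+t'D^{-1/2}\omega$. The vector with entries $(1+d_j)z_j-z_j^0$ has norm $O_P(1)$, and $f_j=(1+d_j)R_j\kappa_j$. Given the pilot, $R_j$ and $\Lambda_jR_j$ are predictable operators on $L^2(\Qh)$, with norms $O(1/b)$ and $O(1)$. Apply Doob's inequality to the martingales $\sum_jz_j^0R_j\kappa_j$ and $\sum_jz_j^0\Lambda_jR_j\kappa_j$, and Cauchy--Schwarz to the remainders. With $U_p=\sum_{j\le p}z_j\Lambda_jf_j$, this gives
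\begin{equation}\label{sums}
\max_p\Big\|\sum_{j\le p}z_jf_j\Big\|_{\Qh}=O_P(b^{-1/2}),\qquad \max_p\|U_p\|_{\Qh}=O_P(\sqrt b).
\end{equation}

By \eqref{res}, as a function on the whole input space,
\[
U_p=\text{constant}+\sum_{i\le p}(1+d_i)\Big(z_i+\Qh\Big[\kh_i\sum_{i<j\le p}z_jf_j\Big]\Big)\kappa_i .
\]
We have $\sum_i\|\kh_i\|_{\Qh}^2=O_P(b)$. By \eqref{sums}, the vector of coefficients of the $\kappa_i$ is therefore within $O_P(1)$ of $(z_i^0)_{i\le p}$, uniformly in $p$. Applying $\Qh$ then shows that the constant is $O_P(\sqrt b)$, uniformly in $p$. Consequently,
\begin{equation}\label{rep}
U_p=\sigma_p^\top K_p\qquad\text{for vectors }\sigma_p\text{ with }\max_p\|\sigma_p\|=O_P(1).
\end{equation}
Only the $\sigma_p$ depend on the pilot.

Put $\nu_p=1/\Lambda_p-1/\Lambda_{p+1}$ for $p<T$, and $\nu_T=1/\Lambda_T$. These functions are nonnegative and do not depend on the pilot. Moreover $\sum_p\sup_x\nu_p\le(M+1)/b$ and $\sum_{p\ge j}\nu_p=1/\Lambda_j$. It follows that
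\begin{equation}\label{quad}
z^\top Cz=Q\sum_p\nu_pU_p^2,\qquad z^\top\widehat Cz=\Qh\sum_p\nu_pU_p^2 .
\end{equation}
By \eqref{rep}, \eqref{mom} and independence of the pilot, both quantities are $O_P(1)$, and
\begin{equation}\label{var}
|z^\top(C-\widehat C)z|\le O_P(1)\sum_p\big\|(Q-\Qh)(\nu_pK_pK_p^\top)\big\|_F=O_P(b^{-1/2}).
\end{equation}

Next, $z^\top h=\sum_{i\ge0}(\Pi_i-\lambda_iQ)S_i$, where $U_0=0$ and
\[
S_i=\sum_{j>i}z_jf_j=\sum_{p>i}\nu_p(U_p-U_i).
\]
Thus $|S_i|\le O_P(1/b)\max_p\|K_p\|$, and $\sum_iQ(\lambda_i|S_i|^3)=O_P(b^{-1/2})$. The characteristic function of a Poisson integral, together with \eqref{var}, now gives
\[
\E[e^{\mathrm iz^\top h}\mid\G,\omega]-\E[e^{\mathrm iz^\top\hat h}\mid\G,\omega]=o_P(1).
\]

Average over $\omega$. For each fixed $t,t'$, the conditional means of $\exp(\mathrm it\,a^\top h-\frac12t'^2h^\top D^{-1}h)$ under $h$ and under $\hat h$ then differ by $o_P(1)$. The pair $(a^\top h,h^\top D^{-1}h)$ has $O_P(1)$ conditional first absolute moments under both laws. This follows from \eqref{quad} at $(t,t')=(1,0)$, from $\operatorname{tr}C\le\E[\|g\|^2\mid\G]$, and from $\operatorname{tr}\widehat C=\sum_j\Qh(\Lambda_jf_j^2)=O_P(1)$.

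By tightness and the Stone--Weierstrass theorem, the conditional means of any fixed bounded continuous function of the pair differ by $o_P(1)$. In particular, this applies to $\Psi\wedge H$ for each fixed $H>0$.

\textit{Step 6: conclusion.} By \eqref{one} and Jensen's inequality,
\[
\Gamma^*(0)\le\exp\big(\tfrac12\operatorname{tr}(D^{-1}\widehat C)\big)=O_P(1).
\]
Also $\E[\Psi(\hat h)^2\mid\G]\le\exp(2a^\top\widehat Ca)=O_P(1)$. Using \eqref{close}, Step 5 and \eqref{one} in turn,
\begin{align*}
\E[\Gamma\mid\G]&\ge\Gamma^*(0)\,\E[\Psi(h)\wedge H\mid\G]-o_P(1)\\
&\ge\Gamma^*(0)\,\E[\Psi(\hat h)\wedge H\mid\G]-o_P(1)\ \ge\ 1-O_P(1)/H-o_P(1).
\end{align*}
The $O_P(1)$ term does not depend on $H$. Since $H$ is arbitrary, \eqref{suff} follows. \hfill$\square$

\section*{Appendix E: Proof of Theorem~\ref{main}}
Fix $\delta\in(0,1)$ and let $V\to\infty$. Constants depend only on $\delta$. We show that the error of Algorithm~\ref{alg} tends to zero uniformly. Replacing $\delta$ by $\delta/7$ then proves the theorem.

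\textit{Sample count.} The batch sizes can be realized as successive increments of one unit-rate Poisson process. The number of samples used is therefore dominated by $2b+\mathrm{Poisson}(b+(1+3\delta)V)$. This exceeds $(1+7\delta)V$ with probability $o(1)$, so we may ignore the limit on samples.

\textit{The environment.} In each trial, the marked and unmarked samples form independent Poisson processes of intensities $\tau sQ$ and $\tau(\theta-s)Q$. The marking is valid by Lemma~\ref{lem}(a). Hence the protocol, the anchors and the marked samples together form an environment in the sense of Section IV-B, with one step per trial. After it ends, we pad it with constant channels and empty pools. Its total intensity is at most $(1+3\delta)V\le4b/\delta$.

\textit{The ideal run.} Give this environment ideal answers, and first ignore the other two limits. In a trial for $W_j$, put $\bar s=Qs$. The non-blank output has density
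\[
\frac{1-e^{-\tau\bar s}}{\bar s}\,Q(w_j-A)(\cdot,y)+e^{-\tau\bar s}\,\tau\,QA(\cdot,y),
\]
where the first term is absent if $\bar s=0$. This lies between $\tau(1-\tau)$ and $\tau$ times $Qw_j(\cdot,y)$. So, given the anchors and the past, the density of $Y_j$ is between $1-\tau$ and $(1-\tau)^{-1}$ times the true one. Since $m\tau=1/V$, we obtain two facts for $V\ge2$:
\begin{itemize}
\item[(i)] The transcript is within $1/V$ of its true law.
\item[(ii)] The joint law of the anchors and the transcript is at most twice the product of $Q^{\otimes b}$ and the true transcript law.
\end{itemize}

Let $T_j$ be the number of trials for $W_j$. Given the anchors and the transcript, the $T_j$ are independent geometric variables with success probabilities in $[\tau(1-\tau),\tau]$. Thus $\sum_j(1+2\delta)\eta_j\tau T_j$ has conditional mean at most $(1+2\delta)V/(1-\tau)$ and conditional variance $O(V)$. Also $\E\sum_jT_j\le2m/\tau$. By the inequalities of Chebyshev and Markov, the two limits are reached with probability $o(1)$.

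\textit{Hypotheses of Proposition~\ref{gen}.} On non-blank outputs, $A^\tau$ has the same ratio $\ell$ as $A$, and its output density is $\tau\mu$. The blank has probability at least $1/2$, and its centered likelihood ratio has absolute value at most $4\tau\eta_j$. It therefore adds at most $16\tau^2\eta_j$ to $\int\ell^p\mu$ for $p=2,4$, and at most $16\tau^2\eta_jQu^2$ to the left side of \eqref{H2}.

Once $16\tau\le\delta$, Lemma~\ref{lem}(b) gives \eqref{H2} with $\lambda=\tau(\theta-s)$ and error function $\tau\rho$. Absolute continuity follows from Lemma~\ref{lem}(c) and (ii).

It remains to bound the sums over trials. Stopping only removes nonnegative terms. Let $\chi_{p,j}$ and $\rho^{(j)}$ be the quantities of Lemma~\ref{lem} for $W_j$. The sums in question are at most
\[
\sum_j\tau T_j\big(\chi_{p,j}(x)+\eta_j\big)\quad(p=2,4)\qquad\text{and}\qquad\sum_j\tau T_j\,Q\rho^{(j)} .
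\]
The conditional second moments of $\tau T_j$ are bounded, so by Minkowski's inequality these factors cost only a constant. By (ii), at the cost of another factor of two, we may take the anchors independent of the channels. Lemma~\ref{lem}, Minkowski's inequality and $\sum_j\eta_j\le V$ then bound the two expectations in \eqref{H1} by $O(V^2)$ and $O(V)$. They bound the expected sum of the error functions by $O(V/b^2)$. Since $V\le b/\delta$, all hypotheses hold with $M$ depending only on $\delta$.

Proposition~\ref{gen} now shows that the actual run is within $\varepsilon_M(b)=o(1)$ of the ideal run. Together with (i), this proves the theorem. \hfill$\square$

\section*{Appendix F: Proof of Theorem~\ref{conv}}
We use Le Cam's two-point argument. Put $Q_\pm=(1\pm u/\sqrt V)Q$ and $\zeta_j=\E_Q[u(X_j)\mid Y_j]$. The $\zeta_j$ are bounded by $\max|u|$ and are centered under $Q$, with $\sum_j\E_Q\zeta_j^2=V$. Under $Q_\pm$, the output $Y_j$ has density $1\pm\zeta_j/\sqrt V$ relative to its law under $Q$.

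The log-likelihood ratio between the two transcripts is therefore $2V^{-1/2}\sum_j\zeta_j+o_P(1)$. By the Lindeberg theorem it tends to $\mathcal N(\pm2,4)$ under $Q_\pm$. So the distance between the two transcript laws tends to $2\Phi(1)-1$.

The same calculation for $\lfloor(1-\delta)V\rfloor$ clean samples gives $2\Phi(\sqrt{1-\delta})-1$. A randomized map cannot increase this distance. By the triangle inequality, one of its two errors is at least half the difference. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{jiang} L. Jiang, K. Meng, M. Temiz, and C. Masouros, ``ISAC for AI: A trade-off framework across data acquisition and transfer in federated learning,'' arXiv:2605.11915, 2026.
\bibitem{klb} M. Karbalayghareh, D. J. Love, and C. G. Brinton, ``Distributed edge learning under imperfect data sensing,'' arXiv:2607.18649, 2026.
\bibitem{daras} G. Daras, Y. Cherapanamjeri, and C. Daskalakis, ``How much is a noisy image worth? Data scaling laws for ambient diffusion,'' arXiv:2411.02780, 2024.
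\bibitem{ag} R. Ahlswede and P. G\'acs, ``Spreading of sets in product spaces and hypercontraction of the Markov operator,'' \emph{Ann. Probab.}, vol.~4, pp.~925--939, 1976.
\bibitem{pw} Y. Polyanskiy and Y. Wu, ``Strong data-processing inequalities for channels and Bayesian networks,'' in \emph{Convexity and Concentration}. Springer, 2017, pp.~211--249.
\bibitem{op} O. Ordentlich and Y. Polyanskiy, ``Strong data processing constant is achieved by binary inputs,'' \emph{IEEE Trans. Inf. Theory}, 2022; arXiv:2010.01987.
\bibitem{vrw} B. van Rooyen and R. C. Williamson, ``Learning in the presence of corruption,'' arXiv:1504.00091, 2015.
\bibitem{djw} J. C. Duchi, M. I. Jordan, and M. J. Wainwright, ``Minimax optimal procedures for locally private estimation,'' \emph{J. Amer. Statist. Assoc.}, 2018; arXiv:1604.02390.
\bibitem{aclst} J. Acharya, C. L. Canonne, Y. Liu, Z. Sun, and H. Tyagi, ``Interactive inference under information constraints,'' arXiv:2007.10976, 2020.
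\bibitem{jmnr} M. Joseph, J. Mao, S. Neel, and A. Roth, ``The role of interactivity in local differential privacy,'' in \emph{Proc. FOCS}, 2019.
\bibitem{bbgn} B. Balle, J. Bell, A. Gasc\'on, and K. Nissim, ``The privacy blanket of the shuffle model,'' in \emph{Proc. CRYPTO}, 2019.
\bibitem{agsv} B. Axelrod, S. Garg, V. Sharan, and G. Valiant, ``Sample amplification: Increasing dataset size even when learning is impossible,'' in \emph{Proc. ICML}, 2020.
\bibitem{aghsv} B. Axelrod, S. Garg, Y. Han, V. Sharan, and G. Valiant, ``On the statistical complexity of sample amplification,'' arXiv:2201.04315, 2022.
\bibitem{lecam} L. Le Cam, \emph{Asymptotic Methods in Statistical Decision Theory}. Springer, 1986.
\bibitem{nussbaum} M. Nussbaum, ``Asymptotic equivalence of density estimation and Gaussian white noise,'' \emph{Ann. Statist.}, vol.~24, 1996.
\bibitem{liliu} Z. Li and T. Liu, ``Ranking experiments under sequential sampling,'' arXiv:2608.19897, 2026.
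\bibitem{km} S. Kazi and I. Marvian, ``Optimal linear-rate conversion of unknown mixed qubit states via SWAP tests,'' arXiv:2609.17311, 2026.
\bibitem{kailath} T. Kailath, ``An innovations approach to least-squares estimation, Part I,'' \emph{IEEE Trans. Autom. Control}, vol.~13, 1968.
\bibitem{az} S. Asoodeh and H. Zhang, ``Contraction of locally differentially private mechanisms,'' \emph{IEEE J. Sel. Areas Inf. Theory}, 2024.
\bibitem{hh} P. Hall and C. C. Heyde, \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.
\end{thebibliography}
\end{document}
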